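# The Communication Cost of Lossless Federated Multi-Objective Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated multi-objective learning (FMOL) lets clients with different objectives and different data train one model, at convergence rates that match centralized multi-gradient descent (MGD). However, a Pareto set contains many trade-offs, and matching rates does not mean returning the trade-off that MGD would have chosen. We determine how much communication this takes for smooth, strongly convex objectives.

Let $T=\Theta(\log(1/\epsilon))$ be the number of steps after which MGD is guaranteed to be within $\epsilon$ of its limit. For every assignment of $S\ge2$ objectives to $M\ge2$ clients in dimension $d\ge2S$, any randomized protocol that locates this limit must upload $\Omega(Md\,2^T)$ bits, whatever local computation it performs. This is tight when each client holds a bounded number of objectives. We also determine the trade-off with rounds: in fixed dimension, the optimal cost with $r\le T-\log_2T$ rounds is $2^{\Theta(2^{T-r})}$ bits. Both lower bounds come from a construction that makes MGD execute a sequence of look-ups in tables held by different clients.

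## 1 Introduction

Multi-objective optimization (MOO) seeks one model that performs well on several losses:

$$\min_{x\in\mathbb R^d}\ [f_1(x),\dots,f_S(x)].$$

A standard method is MGD [2, 3], which steps against the shortest convex combination of the gradients. It needs no preference weights, so the algorithm itself decides which compromise is reached.

Yang et al. [1] brought this method to federated learning. In their FMOL framework, a binary matrix records which clients hold which objectives. Their algorithm, FMGDA, applies the MGD rule to accumulated local updates. For strongly convex objectives they give a linear rate, as for centralized MGD, and in their experiments the two methods reach similar losses. They leave open how to reduce the communication, which grows with the number of clients and the number of objectives per client.

With one strongly convex objective, every convergent method finds the same model. With several, two convergent methods can favor different objectives. We call a federated method *lossless* if it returns, to a prescribed accuracy, the model that MGD would have produced from the pooled data. This is a natural strengthening of the guarantee in [1], and it leads to our question:

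*Can a federated algorithm reach the same solution as centralized MGD, at the same rate and with moderate communication?*

We show that it cannot. Sensitivity of FMGDA alone would not prove this, since another protocol might correct its errors or avoid following the iterates altogether. We therefore embed hard communication problems in the objectives. Our contributions are as follows.

- We show that MGD on well-conditioned objectives can execute an arbitrary sequence of private table look-ups, one per step, and display the final bit in its limit.
- We prove that lossless FMOL costs between $\Omega(Md\,2^T)$ and $O(nd\,2^T)$ bits, where $n$ is the number of client–objective pairs. With learning rate $1/L$ and condition number $\kappa$, the factor $2^T$ is of order $\epsilon^{-\omega}$, where $\omega\approx\kappa\ln2$. Finding *some* Pareto optimal point costs only $O(Md\log^2(1/\epsilon))$ bits.
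- We give matching bounds for a limited number $r$ of rounds. Up to a bounded shift in $r$, each round removed squares the number of bits. This already holds for two clients, two objectives and two dimensions.

Section 2 discusses earlier work. Section 3 sets up the problem and an algorithm, Section 4 states the bounds, and Section 5 concludes. All proofs are in the appendices.

**Table 1.** Upload cost for fixed learning rate and condition number. The last row also fixes $d$ and the assignment.

| Target | Source | Cost |
|---|---|---|
| Pareto stationarity | FMGDA [1] | $nd$ numbers per round |
| Pareto stationarity | FedCMOO [9] | $\Theta(d)$ numbers per client per round |
| Some Pareto optimal point | Quantized gradient descent | $O(Md\log^2(1/\epsilon))$ bits |
| The MGD solution | **Theorem 1** | $\Omega(Md\,\epsilon^{-\omega})$ and $O(nd\,\epsilon^{-\omega})$ bits |
| The MGD solution, $r\le T-\log_2T$ rounds | **Theorem 2** | $2^{\Theta(2^{-r}\epsilon^{-\omega})}$ bits |

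## 2 Related work

**1) Multi-objective optimization.** Convergence rates for MGD appear in [4], and oracle lower bounds for Pareto stationarity in [8]. The closest earlier result is due to Svaiter [6]: the MGD direction is Hölder continuous with exponent $1/2$, and this exponent is optimal. A non-Lipschitz example also appears in [5]. Our upper bounds iterate Svaiter's estimate, and our construction exploits the same square-root behavior. Chen et al. [7] study the stability of a variant with slowly updated weights. These works do not bound communication.

**2) Federated learning.** Later FMOL methods reduce the upload per round [9, 10] or the number of rounds [11]. They do not aim to recover the MGD solution. For one strongly convex objective, the number of bits required is polylogarithmic in $1/\epsilon$ [12, 13]. We know of no larger lower bound for the task studied here.

**3) Complexity theory.** Etessami and Yannakakis [14] separate almost satisfying an equilibrium condition from being near an exact equilibrium. They use repeated square roots to magnify a doubly exponentially small gap, an idea we also use. We further rely on the discrepancy method [15], symmetrization over players [16], and lower bounds for pointer chasing [17, 18].

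## 3 Lossless federated multi-objective learning

### 3.1 Multi-gradient descent: A primer

Let $D(x)$ be the point of minimum norm in $\operatorname{conv}\{\nabla f_s(x):s\in[S]\}$. A point with $D(x)=0$ is Pareto stationary, and for strongly convex objectives it is Pareto optimal. MGD is the iteration

$$x_{t+1}=x_t-\eta D(x_t).$$

We will repeatedly use the fact that a point $v\in\operatorname{conv}\{g_s\}$ has minimum norm if and only if

$$\langle g_s-v,v\rangle\ge0\quad\text{for all }s. \tag{1}$$

### 3.2 The communication model

Following [1], let $A\in\{0,1\}^{S\times M}$, let $R_s=\{i:a_{s,i}=1\}$, and let $f_s=|R_s|^{-1}\sum_{i\in R_s}f_{s,i}$. Only client $i$ knows $f_{s,i}$. We assume that $S,M,d\ge2$ and that $A$ has no zero row or column, and we write $n=\sum_s|R_s|$.

**Assumption 1 (Smoothness and strong convexity).** Each $f_{s,i}$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, where $\kappa=L/\mu\ge4$.

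**Assumption 2 (Bounded initial gradients).** $\|\nabla f_{s,i}(x_0)\|\le G$ for all $s$ and $i\in R_s$.

Fix $\eta\in(0,1/L]$ and $\epsilon\in(0,1)$, and put

$$h=\eta\mu,\qquad q=1-h,\qquad \omega=\frac{\ln2}{\ln(1/q)},\qquad T=\lceil\omega\log_2(2/\epsilon)\rceil .$$

Thus $h\le1/4$ and $2q^T\le\epsilon<2q^{T-1}$. By Lemma 1 below, MGD converges to a Pareto optimal point $x_\infty$, with $\|x_t-x_\infty\|\le q^tG/\mu$.

The data $A,d,\mu,L,G,\eta,\epsilon,x_0$ and a random string are public. In each round, the server broadcasts anything it likes, free of charge. The clients then perform arbitrary local computation and simultaneously upload words from prefix-free codes determined by the broadcasts so far. The *cost* is the worst-case total number of uploaded bits. This model includes every finite-precision implementation of FMGDA, with any local updates, momentum or compression.

**Definition 1 (Lossless protocol).** A protocol is $\epsilon$-lossless if, on every instance satisfying Assumptions 1 and 2, the server's output is within $\epsilon G/\mu$ of $x_\infty$ with probability at least $2/3$. Let $\mathcal C_r$ be the least cost with at most $r$ rounds, and $\mathcal C_\infty$ the least cost with no limit on rounds.

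### 3.3 A lossless algorithm

Set $\theta_t=16^{\,1-2^{T-t}}$ and $\delta_t=\kappa\theta_tq^tG$.

> **Algorithm 1: Quantized federated MGD**, with $r\in\{1,\dots,T\}\cup\{\infty\}$.
>
> Set $\hat x_0=x_0$, perform the following for $t=0,\dots,T-1$, and output $\hat x_T$.
>
> **At each client $i$, for each of its objectives $s$:**
> 1. If $t<r-1$, upload $\nabla f_{s,i}(\hat x_t)$, rounded with error at most $\delta_t/2$.
> 2. If $t=r-1$, upload, with the same rounding, the gradient at every point of a public $\delta_t/(2L)$-net of the ball with center $\hat x_t$ and radius $3q^tG/\mu$. Upload nothing afterwards.
>
> **At the server:**
>
> 3. Average the uploads over $R_s$ to obtain $\hat g_s$. For $t\ge r-1$, use the net point nearest to $\hat x_t$.
> 4. Set $\hat x_{t+1}=\hat x_t-\eta\hat D$, where $\hat D$ is the minimum-norm point of $\operatorname{conv}\{\hat g_s\}$.

The algorithm spends most of its bits at the start, because each later step may take the square root of the accumulated error. When it runs out of rounds, it asks for tables of gradients. Both choices turn out to be essentially optimal.

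## 4 Communication complexity analysis

Throughout, $\tau=\lceil\omega\log_2(C_0/h^2)\rceil$, where $C_0$ is a sufficiently large absolute constant. Thus $\tau$ depends only on $\eta\mu$.

### 4.1 An unlimited number of rounds

**Theorem 1 (Bits).** *If $d\ge2S$ and $T\ge\tau+\log_2\log_2(Md)$, then*

$$Md\,2^{T-\tau}\ \le\ \mathcal C_\infty\ \le\ 9nd\,2^T .$$

*Algorithm 1 with $r=\infty$ attains the upper bound deterministically in $T$ rounds.*

Substituting the definitions of $T$ and $\tau$ gives the dependence on accuracy.

**Corollary 1.** *Under the same conditions,*

$$Md\left(\frac{h^2}{C_0\epsilon}\right)^{\omega}\le\mathcal C_\infty\le18nd\left(\frac2\epsilon\right)^{\omega}.$$

*For $\eta=1/L$, we have $(\kappa-1)\ln2\le\omega\le\kappa\ln2$.*

We note three consequences.

**1)** The exponent of $1/\epsilon$ is exact for every learning rate in our range. The dependence on $M$ and $d$ is also exact when $n/M$ is bounded. This covers one objective per client, and every assignment with a fixed number of objectives.

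**2)** Suppose a method uploads, as FMGDA does, one vector per client–objective pair per round, with $b$ bits per coordinate. Since $n\le SM$, it needs $\Omega(\epsilon^{-\omega}/(Sb))$ rounds to be lossless. With a fixed word length, the linear rate of [1] therefore cannot be upgraded to linear convergence to the centralized solution.

**3)** The difficulty does not lie in describing the answer. On our instances, it is already this hard to decide which of $f_1(x_\infty)$ and $f_2(x_\infty)$ is smaller.

### 4.2 A limited number of rounds

Local computation is meant to save rounds. The next result gives the price of doing so without changing the solution.

**Theorem 2 (Rounds versus bits).** *If $r\ge1$ and $T-r\ge\tau+\log_2\log_2(MT)$, then for every $d\ge2$,*

$$2^{\,2^{T-r-\tau}}\ \le\ \mathcal C_r\ \le\ 10nd\left(2^T+2^{\,d\,2^{T-r+4}}\right).$$

**Corollary 2.** *Fix $A$, $d$ and $h$. As $\epsilon\to0$, uniformly over $1\le r\le T-\log_2T$,*

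$$\log_2\log_2\mathcal C_r=T-r+O(1).$$

For example, halving the number of rounds from $T$ to $T/2$ raises the cost from $\Theta(\epsilon^{-\omega})$ to $2^{\Theta(\epsilon^{-\omega/2})}$.

Both lower bounds rest on one mechanism. Suppose two gradients are $(1+p,a)$ and $(1,-a)$, with $|p|\le a^2$ and $a$ small. The second coordinate of their shortest convex combination is about $-p/(2a)$. A gradient change of order $a^2$ therefore steers the model over a distance of order $a$.

A smooth function can switch between such values of $p$ over a distance of order $a^2$. A client can thus store about $1/a$ table entries, each of which sends the model to a chosen entry of the next table. The scale does not shrink from one look-up to the next, which is what makes Theorem 2 tight. The remaining steps magnify the final bit.

## 5 Conclusion and discussions

For smooth, strongly convex FMOL, approaching the Pareto set is cheap. Recovering the trade-off chosen by centralized MGD takes exponentially many bits in the number of centralized steps, and doubly exponentially many in the number of rounds saved.

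These are worst-case statements. The hard instances depend on $\eta$ and $x_0$, and they use the unregularized minimum-norm rule, so they do not conflict with the experiments in [1]. Two gaps remain: the factor $n/M$ in Theorem 1, and the factor $d$ in the exponent of Theorem 2. It would also be useful to know whether the bounds persist under random initialization.

## Appendix A. Proof of the upper bounds

Rescale so that $\mu=G=1$. Then $L=\kappa$, $\eta=h$ and $h\kappa\le1$. We begin with two known estimates. The second is essentially that of [6].

**Lemma 1.** *MGD converges to a Pareto optimal point, $\|D(x_t)\|\le q^t$, and $\|x_{t'}-x_t\|\le q^t$ for $t\le t'\le\infty$.*

*Proof.* Write $D(x_t)=\nabla f_\lambda(x_t)$, where $f_\lambda$ is a convex combination of the objectives. The map $x\mapsto x-h\nabla f_\lambda(x)$ is a $q$-contraction. Applying it to $x_t$ and $x_{t+1}$ gives

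$$\|D(x_{t+1})\|\le\|\nabla f_\lambda(x_{t+1})\|\le q\|D(x_t)\|.$$

Summing the step lengths gives the distance bound. By Lemma 2, $D$ is continuous, so $D(x_\infty)=0$. ∎

**Lemma 2.** *If $\|g_s-g_s'\|\le e$ for all $s$, then the minimum-norm points $v,v'$ of the two convex hulls satisfy $\|v-v'\|^2\le e(2\|v\|+e)$.*

*Proof.* Each hull contains a point within $e$ of any given point of the other. Hence $\|v'\|\le\|v\|+e$. By (1), also $\langle v,v-v'\rangle\le e\|v\|$ and $\langle v',v'-v\rangle\le e\|v'\|$. Add the last two inequalities. ∎

### A.1 Accuracy

We have $\theta_{t+1}=4\sqrt{\theta_t}$, $\theta_T=1$, and $\theta_t\le1/16$ for $t<T$. In particular, $\delta_t$ is increasing. We prove by induction that $\|\hat x_t-x_t\|\le\theta_tq^t$.

For $t\ge r-1$, the hypothesis and Lemma 1 give $\|\hat x_t-\hat x_{r-1}\|\le3q^{r-1}$, so the net covers $\hat x_t$. In all cases, therefore, $\|\hat g_s-\nabla f_s(\hat x_t)\|\le\delta_t$. It follows that $\|\hat g_s-\nabla f_s(x_t)\|\le2\kappa\theta_tq^t$. By Lemma 2,

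$$h^2\|\hat D-D(x_t)\|^2\le4\theta_t(h+\theta_t)q^{2t}\le4\theta_tq^{2t}.$$

Since $q\ge3/4$, the next error is at most $3\sqrt{\theta_t}\,q^t\le\theta_{t+1}q^{t+1}$. Finally, $\|\hat x_T-x_\infty\|\le2q^T\le\epsilon$.

### A.2 Cost

All evaluation points lie within distance $5$ of $x_0$, so all local gradients used have norm at most $6\kappa$. A ball of radius $\rho$ has an $e$-net of size at most $(1+2\rho/e)^d$. One vector at step $t$ therefore needs at most $d(4\cdot2^{T-t}+t+2)$ bits. These sum to at most $9d\,2^T$, which proves the upper bound of Theorem 1.

For finite $r$, the net has at most $(16/\theta_{r-1})^d=2^{d2^{T-r+3}}=:X$ points. Each entry needs at most $d(X+T+1)$ bits. Since $X(X+T+1)\le2X^2+2^T$, the upper bound of Theorem 2 follows. ∎

For the baseline in Table 1, run $T$ gradient steps on $f_1$ with rounding error $\epsilon/2$. By contraction, the distance to its minimizer after $t$ steps is at most $q^t+\epsilon/2$. That minimizer is Pareto optimal, and the cost is $O(MdT\log(\kappa/\epsilon))$.

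## Appendix B. Executing table look-ups with MGD

Here $\mu=1$ and $\eta=h$. Write points as $(\xi,y,z)\in\mathbb R\times\mathbb R\times\mathbb R^{d-2}$, and let $e_1\in\mathbb R^{d-1}$ be the $y$-direction.

### B.1 Construction

**Programs.** Fix integers $k\ge1$ and $N\ge k+1$. Put $B=2^{N-k-1}$, and assume $20M\le2^B$. A *program* consists of:

- a public finite set $Y\subset\mathbb Z^{d-1}$ of vectors of norm at most $2^B/(20M)$, where either $k=1$ or $Y\subset\mathbb Ze_1$;
- tables $\varphi_1,\dots,\varphi_{k-1}:Y\to Y$ and $\varphi_k:Y\to\{\pm e_1\}$.

Table $t$ is known to a publicly designated owner, who holds an objective $s(t)\in\{1,2\}$. The *output* on $v\in Y$ is the sign of $\varphi_k\circ\dots\circ\varphi_1(v)$. For $t>k$, let $s(t)=1$ and let $\varphi_t$ be the identity on $\{\pm e_1\}$.

**Perturbations.** Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. We use two kinds of functions.

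- A *bump* with center $x^\circ$, radius $\rho$ and slope $v$ is $\langle v,x-x^\circ\rangle\,\chi(\|x-x^\circ\|/\rho)$. Its gradient is $v$ within distance $\rho$ of $x^\circ$.
- A *fork* on a closed interval $I$, with width $\ell$ and slope $a$, is $ay\,\chi(|y|/\ell)\,\chi(\operatorname{dist}(\xi,I)/\ell)$.

By the product rule, their Hessians have norm at most $C_\chi\|v\|/\rho$ and $C_\chi a/\ell$, for an absolute constant $C_\chi\ge1$. Put

$$c=1/(4000C_\chi),\qquad\alpha=ch^2 .$$

**The clock.** Let $u$ be the even function with $u(0)=0$ and $u'(\xi)=\xi+\ln(1+\xi)$ for $\xi\ge0$. Then $u''=1+1/(1+|\xi|)$. The base objective is

$$F_0=u(\xi)+y^2+\|z\|^2 .$$

The map $\xi\mapsto\xi-hu'(\xi)$ is an increasing, 1-Lipschitz bijection of $[0,\infty)$. Define $\xi_0>\dots>\xi_N=1$ by $\xi_{t+1}=\xi_t-hg_t$, where $g_t=u'(\xi_t)\in[\xi_t,2\xi_t]$. Then

$$\xi_t\ge q^{t-N},\qquad\sum_t1/\xi_t\le1/h,\qquad\xi_0\le150q^{-N}. \tag{2}$$

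The first two bounds follow from $\xi_{t+1}\le q\xi_t$. For the third, $\ln(1+\xi)\le\sqrt\xi$ and $h/q\le1/3$ give

$$\xi_{t+1}\ge q\xi_t\exp\big(-2(h/q)\xi_t^{-1/2}\big).$$

Moreover, $\sum_{t<N}(h/q)\xi_t^{-1/2}\le1+q^{-1/2}<5/2$, and $e^5<150$.

Let $\ell_t=h\xi_t/8$, let $I_t=\{\xi_t\}$ for $t<N$, and let $I_N=[0,1]$. The slabs $W_t=\{\operatorname{dist}(\xi,I_t)\le2\ell_t\}$ are disjoint, because $\xi_t-\xi_{t+1}\ge8\ell_t$. On $W_t$ we have $|\xi|\le2\xi_t$, so

$$\Big(1+\frac1{3\xi_t}\Big)\mathrm{Id}\preceq\nabla^2F_0\preceq2\,\mathrm{Id}. \tag{3}$$

**Scales and states.** Define the following.

| | $\rho_t$ | $w_t$ | $M_t$ | states $Y_t$ |
|---|---|---|---|---|
| $1\le t\le k$ | $\alpha M2^{-2B}$ | $\rho_{k+1}$ | $M$ | $5\rho_tY$ |
| $k<t\le N$ | $\alpha2^{-2^{N-t}}$ | $\rho_{\min(t+1,N)}$ | $1$ | $\{\pm5\rho_te_1\}$ |

The sequence $\rho_t$ is nondecreasing, $\rho_t\le w_t\le\alpha/2$, and

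$$M_tw_t^2=\alpha\rho_t\qquad(1\le t<N). \tag{4}$$

Distinct states in $Y_t$ are at least $5\rho_t$ apart. For $t\le k$, they have norm at most $\rho_{k+1}/4$. Hence all states in $Y_t\cup Y_{t+1}$ have norm at most $5w_t$. Let $a_t=40w_t/h$, so that $a_t\le20ch$.

For $t<N$, the *successor* of the state $5\rho_tv$ is $5\rho_{t+1}\varphi_t(v)$. Let $\Delta$ be the $y$-coordinate of the successor minus that of the state. Then $|\Delta|\le10w_t=ha_t/4$. Attach to the state the number $p=2a_t\Delta/(hg_t)$. By (4),

$$|p|\le\frac{a_t^2}{2g_t}\le\frac{800c\,\rho_t}{M_t\xi_t}\le\rho_t. \tag{5}$$

Let $H_t$ be the sum, over $\bar v\in Y_t$, of the bumps with center $(\xi_t,\bar v)$, radius $\rho_t$ and slope $(p,0,0)$, where $p$ is the number attached to $\bar v$. These bumps have disjoint supports inside $W_t$. Let $V_t$ be the fork on $I_t$ with width $\ell_t$ and slope $a_t$.

**Objectives.** Start with $f_{s,i}=F_0$ for $s\le2$ and $f_{s,i}=F_0+\alpha\xi$ for $s\ge3$. Make three changes.

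1. For $1\le t\le N$, add $V_t$ to every local copy of objective $s(t)$, and subtract it from every local copy of objective $3-s(t)$.
2. For $1\le t\le k$, add $|R_{s(t)}|H_t$ to the owner's copy of objective $s(t)$.
3. For $k<t<N$, add $H_t$ to every local copy of objective $1$.

Each client can build its objectives from public data and its own tables.

### B.2 Properties

**Lemma 3 (Regularity).** *All local Hessians lie between $\mathrm{Id}$ and $3\,\mathrm{Id}$. All local gradients at $(\xi_0,0)$ and on $\{\xi_1\}\times Y_1$ have norm at most $G_N=450q^{-N}$. Both statements remain true if each local objective receives one further bump with center $(\xi_0,0)$, radius $\ell_0$ and slope of norm at most $\alpha/h$.*

*Proof.* On $W_t$ with $t\ge1$, (5) bounds the Hessian of the perturbation by

$$C_\chi\Big(\frac{a_t}{\ell_t}+\frac{M_t\max|p|}{\rho_t}\Big)\le\frac{960C_\chi c}{\xi_t}<\frac1{3\xi_t}.$$

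On $W_0$ the bound is $8C_\chi c/\xi_0$. Now apply (3). Outside the slabs, the Hessian is that of $F_0$.

At the stated points, each gradient differs from $(u'(\xi),0)$ by less than $1$. Its norm is therefore at most $3\xi_0\le G_N$. ∎

**Lemma 4 (Simulation).** *Suppose an MGD iterate, indexed as $x_1$, is within $\rho_1/8$ of $(\xi_1,5\rho_1v)$ for some $v\in Y$. Then the $y$-coordinate of $x_\infty$ has magnitude greater than $2\alpha$, and its sign is the output of the program on $v$.*

*Proof.* Let $\bar v_1=5\rho_1v$, let $\bar v_{t+1}$ be the successor of $\bar v_t$, and let $\bar y_t$ be the $y$-coordinate of $\bar v_t$. For $x_t=(\xi,y,z)$, put $E_t=|\xi-\xi_t|+|y-\bar y_t|$. We show by induction that each step multiplies $z$ by $1-2h$, and that

$$E_t\le\frac{\rho_1}4+\frac h4\sum_{j=1}^{t-1}\frac{\rho_j}{\xi_j}\le\frac{\rho_t}2\qquad(1\le t\le N). \tag{6}$$

The second inequality follows from (2), and the case $t=1$ holds by assumption. Suppose the claim holds up to some $t<N$.

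*Location.* If $Y\subset\mathbb Ze_1$ or $t=1$, then $z$ is within $\rho_1/8$ of the $z$-part of $\bar v_t$. Otherwise $k=1$ and $t\ge2$. That part is then zero, and $\|z\|\le\rho_2/4+\rho_1/8\le3\rho_t/8$.

In every case, $x_t$ is at distance less than $\rho_t$ from $(\xi_t,\bar v_t)$. Also $|y|\le6w_t<\ell_t$ and $|\xi-\xi_t|<\ell_t$. So $H_t$ and $V_t$ are both affine near $x_t$.

*Direction.* Write $g=u'(\xi)$ and $a=a_t$, and let $p$ and $\Delta$ belong to $\bar v_t$. The convex combinations of the first two gradients are

$$(g+\lambda p,\ 2y+(2\lambda-1)a,\ 2z),\qquad0\le\lambda\le1.$$

The derivative in $\lambda$ of half the squared norm is

$$p(g+\lambda p)+2a\big(2y+(2\lambda-1)a\big).$$

By (5), (6) and $u''\le2$,

$$|g+\lambda p-g_t|\le2\rho_t\le g_t/2. \tag{7}$$

The first term of the derivative therefore has magnitude at most $a^2$. Since $2|y|\le a/10$, the derivative is negative at $0$ and positive at $1$. At its zero, the combination is

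$$D=(g+\lambda p,\ D_y,\ 2z),\qquad D_y=-\frac{p(g+\lambda p)}{2a},\qquad|D_y|\le a/2 .$$

For $s\ge3$, using $|p|\le\alpha/2$ and $a^2\le400c\alpha$,

$$\langle\nabla f_s(x_t)-D,D\rangle=(\alpha-\lambda p)(g+\lambda p)+(2y-D_y)D_y\ge\alpha/4-a^2>0.$$

By (1), $D=D(x_t)$.

*Update.* The next iterate is

$$\Big(\xi-hu'(\xi)-h\lambda p,\quad y+\Delta\,\frac{g+\lambda p}{g_t},\quad(1-2h)z\Big).$$

Using (5), (7) and $|\Delta|\le5\alpha$,

$$E_{t+1}\le E_t+h|p|+\frac{2\rho_t|\Delta|}{g_t}\le E_t+\frac{810ch\rho_t}{\xi_t}\le E_t+\frac{h\rho_t}{4\xi_t}.$$

This completes the induction.

*Limit.* At time $N$, we have $0\le\xi<1+\ell_N$, $|y|<\ell_N$ and $2|y|\le a_N$. In this region the gradients are $(u'(\xi),2y\pm a_N,2z)$ and, for $s\ge3$, $(u'(\xi)+\alpha,2y,2z)$. By (1), the MGD direction is $(u'(\xi),0,2z)$.

The region is therefore invariant, and $y$ never changes again. By (6), $y$ is within $\rho_N/2$ of $\pm5\rho_N$, with the sign of the output. Finally, $\rho_N=\alpha/2$. ∎

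At the limit, $f_1-f_2=2a_Ny$. This justifies the third remark after Corollary 1.

## Appendix C. Proof of the lower bounds

Let $\tau_0=1+\lceil\omega\log_2(450/\alpha)\rceil$ and $N=T-\tau_0$. Then

$$\epsilon G_N<900q^{\tau_0-1}\le2\alpha. \tag{8}$$

Given an instance from Appendix B with public starting point $\tilde x_0$, replace each local objective $f$ by

$$x\mapsto\mu\gamma^2f\big(\tilde x_0+(x-x_0)/\gamma\big),\qquad\gamma=G/(\mu G_N).$$

By Lemma 3, the result satisfies Assumptions 1 and 2. Its MGD iterates are rescaled copies of the original ones, and accuracy $\epsilon G/\mu$ corresponds to accuracy $\epsilon G_N$. By (8), whenever Lemma 4 applies, a lossless protocol computes the program's output with probability at least $2/3$.

We have $\tau-\tau_0\ge\omega\log_2(C_0c/450)-2$ and $\omega\ge1/(2h)$. We may thus choose $C_0$ so that

$$2^{\tau-\tau_0}\ge C_1/h, \tag{9}$$

where $C_1\ge2^{14}$ is an absolute constant, taken large enough for Section C.2.

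### C.1 Proof of Theorem 1

Take $k=1$, so $B=2^{N-2}$. By (9) and the hypothesis on $T$, we have $B\ge(C_1/(4h))\log_2(Md)$. In particular,

$$2^{B/4}\ge(Md)^4/h. \tag{10}$$

**Step 1: A function of the sum of the inputs.** Let $d'=d-S-1$, so $d'\ge d/4$. By Bertrand's postulate, choose an odd prime $P\in[2^{B/4-1},2^{B/4}]$. Identify $\Gamma=\mathbb Z_P^{d'}$ with the additive group of the field with $P^{d'}$ elements.

Let $\Phi:\Gamma\to\{\pm1\}$ be the quadratic character of this field, with $\Phi(0)$ set to $1$. A nontrivial quadratic Gauss sum has modulus $|\Gamma|^{1/2}$, and the trivial one vanishes. Every normalized Fourier coefficient of $\Phi$ therefore has modulus at most $2|\Gamma|^{-1/2}$.

Client $i$ receives $\sigma_i\in\{0,\dots,P-1\}^{d'}$, and the goal is to compute $\Phi(\sum_i\sigma_i)$. Take

$$Y=\{0,\dots,MP\}^{d'}\times\{0\}^S,\qquad\varphi_1(v,0)=\Phi(v\bmod P)\,e_1,$$

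with any client in $R_1$ as owner. By (10), this is a valid program.

**Step 2: Loading the sum in one MGD step.** Split $\mathbb R^d$ as $\mathbb R\times\mathbb R^{d'}\times\mathbb R^S$, and start MGD at $(\xi_0,0,0)$. Let $b_s\in\mathbb R^S$ be the $s$-th unit vector minus $\mathbf 1/S$. Designate one objective $s_i$ held by each client $i$. Add to $f_{s,i}$ the bump centered at the starting point, with radius $\ell_0$ and slope

$$\Big(-\alpha\,1_{\{s\ge3\}},\quad-1_{\{s=s_i\}}\frac{5\rho_1S|R_s|}h\,\sigma_i,\quad\alpha b_s\Big).$$

Put $Z=5\rho_1SMP\sqrt d/h$. By (10), $Z\le2^{B/2}\rho_1$ and $8\sqrt SM\le2^B$. Since $\rho_1=\alpha M2^{-2B}$, it follows that

$$\sqrt SZ\le\alpha,\qquad\sqrt SZ^2/\alpha\le\rho_1/8. \tag{11}$$

Each slope has norm at most $2\alpha+Z\le\alpha/h$, so Lemma 3 applies. The new bumps are supported in $W_0$ and do not affect Lemma 4.

The global gradients at the start are $(g_0,\zeta_s,\alpha b_s)$, where

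$$\|\zeta_s\|\le Z,\qquad\bar\zeta:=\frac1S\sum_s\zeta_s=-\frac{5\rho_1}h\sum_i\sigma_i .$$

Write the optimal weights as $\mathbf 1/S+\nu$. The MGD direction is then $(g_0,\ \bar\zeta+\sum_s\nu_s\zeta_s,\ \alpha\nu)$. Comparing its norm with that for $\nu=0$ gives

$$\alpha^2\|\nu\|^2\le-2\Big\langle\bar\zeta,\sum_s\nu_s\zeta_s\Big\rangle\le2\sqrt SZ^2\|\nu\|.$$

By (11), the distance from $x_1$ to $(\xi_1,5\rho_1\sum_i\sigma_i,0)$ is at most

$$h(\sqrt SZ+\alpha)\|\nu\|\le4h\sqrt SZ^2/\alpha\le\rho_1/8.$$

By Lemma 4, a lossless protocol computes $\Phi(\sum_i\sigma_i)$ with error at most $1/3$.

**Step 3: Counting bits.** Let the inputs be uniform and independent, and let $\mathcal C$ be the cost of the protocol. Some two clients $i,j$ together upload at most $2\mathcal C/M$ bits in expectation. By Markov's inequality, they exceed $\beta=24\mathcal C/M$ bits with probability at most $1/12$.

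Fix the random string and the other inputs. The messages of $i$ and $j$ then determine the whole execution, and their concatenations form a prefix-free set. So at most $2^\beta$ of these transcripts have length at most $\beta$. Each corresponds to a rectangle $U\times U'\subset\Gamma^2$ on which the answer is constant.

For every shift $v$, Fourier expansion, Cauchy–Schwarz and Parseval give

$$\big|\mathbb E\,\Phi(\sigma_i+\sigma_j+v)1_U(\sigma_i)1_{U'}(\sigma_j)\big|\le2|\Gamma|^{-1/2}.$$

The answer has correlation at least $1/3$ with $\Phi(\sum_i\sigma_i)$. Summing over rectangles and averaging over the fixed data,

$$\frac13\le2^{\beta+1}|\Gamma|^{-1/2}+\frac1{12}.$$

Since $\log_2|\Gamma|\ge dB/32$, we obtain $\beta\ge dB/64-3\ge dB/128$. By (9),

$$\mathcal C\ge\frac{MdB}{3072}\ge Md\,2^{T-\tau_0-14}\ge Md\,2^{T-\tau}.\qquad∎$$

### C.2 Proof of Theorem 2

We use the following published result.

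**Pointer chasing** ([17]; a stronger bound is in [18]). *Let $Q$ be a power of two. Alice and Bob each hold a map $[Q]\to[Q]$. Starting from $1$, apply their maps alternately, $k$ times in total. The goal is to compute a fixed balanced one-bit function of the result. There are absolute constants $c_1,c_2>0$ such that every public-coin protocol with at most $k-1$ messages and error at most $1/3$ uses at least $c_1Q/k^2-c_2k\log_2Q$ bits.*

Take $k=r+2$, so $B=2^{N-r-3}$, and let $Q=2^{B/2}$. By (9) and the hypothesis on $T-r$, we have $Q\ge(MT)^{C_1/4}$. Hence $20M\le Q$ and $k\le T\le Q^{1/4}$.

Renumber the objectives so that $R_1\cup R_2$ contains two distinct clients, Alice and Bob. Let $Y=\{1,\dots,Q\}e_1$. Let the tables be their two maps in alternation, with the last one composed with the one-bit function. This is a valid program, because $Q\le2^B/(20M)$. Start MGD at $(\xi_1,5\rho_1e_1)$. By Lemma 4, a lossless protocol solves pointer chasing.

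The objectives of all other clients are public, so Alice and Bob can simulate those clients and the server. They can also simulate $r$ simultaneous rounds by $r+1=k-1$ alternating messages. Message $j$ contains its sender's uploads for rounds $j-1$ and $j$, omitting indices outside $[r]$. The sender already has every upload on which these depend, and the total number of bits is unchanged.

For $C_1$ large enough, it follows that

$$\mathcal C_r\ge c_1Q^{1/2}-c_2Q^{1/4}\log_2Q\ge Q^{1/4}=2^{\,2^{T-\tau_0-r-6}}\ge2^{\,2^{T-r-\tau}}.\qquad∎$$
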